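\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uq}{\underline{q}}
\newcommand{\kl}{\operatorname{kl}}

\title{A Square-Root Law for Disclosure in Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many mistakes a planner can prevent in the sequential social learning model when he may tell agents anything about the past, but cannot stop each agent from seeing her predecessor's action. For signals with thin, log-concave power tails, and for Gaussian signals, the best disclosure policy halves the growth exponent of the discounted number of mistakes. One public announcement achieves this, and no private or randomized policy does better. If agents instead see a random recent action, the optimal exponent depends on the sampling rule only through the mean age of that action. The usual ranking of signals is reversed: the optimal loss is subpolynomial for every bounded signal distribution, whereas Gaussian signals are the worst case. Finally, disclosure and transfers are complements. Under full disclosure a finite budget does not change the order of the loss, but with power tails and optimal disclosure any positive budget makes the loss polylogarithmic.
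\end{abstract}

\maketitle

\section{Introduction}

How much can a society that learns from its own choices be helped by someone who keeps the records? When highly informative private signals are rare, Bayesian agents make infinitely many mistakes in expectation, whether each sees all earlier actions or only the last one \citep{RV}. \citet*{BHJ} show that this remains true under any disclosure policy and any finite budget for transfers. Their theorem leaves open the size of the gain from intervention. They conjecture that the gain is small: a patient planner should not be able to reduce the discounted number of mistakes substantially below its level under full disclosure.

We determine this gain. It depends on what the planner can hide. If he can isolate agents completely, he can use a few of them as an independent sample, and the problem is easy (Section~\ref{sec:bench}). A platform or a health authority rarely has that power, since people see what others around them do. We therefore study a planner who faces a minimal amount of \emph{word of mouth}: every agent sees one recent action, in the leading case that of her immediate predecessor. The planner can add any information about the history. His options thus span all information structures between the two standard ones.

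Let $\delta$ be the discount factor and $T=1/(1-\delta)$ the effective number of agents. Suppose that private beliefs have a tail of order $q^\alpha$, with $\alpha>1$. The discounted number of mistakes is of order $T^{1-1/\alpha}$ both when the planner says nothing and when he says everything. Our main result (Theorem~\ref{thm:root}) is that, if the tail is log-concave, the minimum over all disclosure policies is of order $T^{(1-1/\alpha)/2}$. The best intermediate policy therefore takes the square root of the loss at either extreme. The table summarizes this and our other findings for the leading case.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & Tail $q^\alpha$, $\alpha>1$ & Gaussian & Bounded\\
\hline
Full disclosure, no transfers & $T^{1-1/\alpha}$ & $T^{1-o(1)}$ & $T$\\
Best disclosure, no transfers & $T^{(1-1/\alpha)/2}$ & $T^{1/2+o(1)}$ & $T^{o(1)}$\\
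Best disclosure, positive finite budget & $(\log T)^\alpha$ & $T^{o(1)}$ & $T^{o(1)}$\\
\hline
\end{tabular}
\end{center}

The reason is that word of mouth makes mistakes an exhaustible resource. An agent consults her signal only if the action she sees may be wrong. By consulting it she corrects some of the wrong actions, and her successors inherit the correction. Each piece of information that the planner collects thus uses up part of the doubt that he needs in order to collect more, and no message can replenish it. We compute the best rate at which this stock can be converted into information. We then show that a single, suitably timed announcement attains the resulting bound.

This mechanism has two further consequences. First, unbounded signals become a handicap. With bounded signals a positive stock of mistakes survives in a cascade, and the planner can draw on it very economically. Every bounded signal distribution then permits a subpolynomial loss (Theorem~\ref{thm:bounded}). This reverses the ranking of \citet{SS}, under which unbounded signals are exactly the ones that prevent lasting errors.

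Second, money is valuable because it replenishes the stock. Without transfers, no fixed policy improves on the order of mistakes under full disclosure at all large dates (Theorem~\ref{thm:limit}). With any positive budget, occasional private subsidies reduce the loss to order $(\log T)^\alpha$, and this order is optimal (Theorem~\ref{thm:budget}). Under full disclosure the same budget affects only constants.

\subsection*{Related Literature}
The model is that of \citet{Ban}, \citet{BHW} and \citet{SS}. The speed of learning without a planner is studied by \citet{LADO}, \citet{HMT} and \citet{RV}. The instruments and the notion of a budget come from \citet{BHJ}. So do two tools: comparing the growth of the planner's log-likelihood ratio with the agents' mistakes, and tracking the Hellinger affinity of the history. We combine these with the improvement principle \citep{BF,ADLO}. That principle is normally used to prove that agents learn; here it limits what the planner can learn.

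The value of letting some agents act on their signals alone is well known. \citet{Sgroi} uses an initial group of such agents, and \citet{PRSS} find the optimal frequency of agents who ignore the history. Our logarithmic benchmark is a version of their idea. \citet{SST} and \citet{ABMPT} obtain gains from cutoffs that a selfish and correctly specified agent would not choose.

In bandit problems, \citet{KMP} and \citet{CH} induce exploration by pooling it with good advice, a device that we use for bounded signals. \citet{KL} compare disclosure regimes when agents learn from outcomes. The closest precedent for our constraint is the work of \citet{BST1,BST2}, who add observation of neighbors to the bandit setting. In the second paper each agent sees her predecessor, and a mediator uses subsidies to sustain exploration. In these models the planner sees outcomes, whereas ours sees only choices. \citet{Sug} obtains asymptotic learning from bounded signals by designing the entire observation network. To our knowledge, the optimal order of the loss under word of mouth has not been determined before.

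\section{Model}

\subsection{Setup}
The state $\theta\in\{h,\ell\}$ is uniformly distributed. Agents $t=1,2,\dots$ each choose an action $a_t\in\{h,\ell\}$ and earn one if it equals $\theta$ and zero otherwise. Agent $t$ has a private belief $q_t$, the probability of $h$ given her signal. Given $\theta$, these beliefs are i.i.d.\ with CDF $F_\theta$. Let $F=(F_h+F_\ell)/2$, so that $dF_h=2q\,dF$ and $dF_\ell=2(1-q)\,dF$. As in \citet{BHJ}, we assume throughout that $F$ is atomless and symmetric around $1/2$. Let $\uq<1/2$ be the lowest point of its support. Signals are \emph{bounded} if $\uq>0$.

\subsubsection*{Tail Conditions}
An unbounded $F$ is \emph{tail-regular} with exponent $\alpha$ if $F(q)=\Theta(q^\alpha)$ as $q\to0$. It is of \emph{Gaussian type} if
\[
\frac{F(q/2)}{F(q)}\to0\qquad\text{and}\qquad\frac{\log F(q/2)}{\log F(q)}\to1\qquad\text{as }q\to0 .
\]
We call $F$ \emph{thin} if it is tail-regular with $\alpha>1$ or of Gaussian type. It has a \emph{log-concave tail} if $\log F$ is concave on $(0,q_0]$ for some $q_0\in(0,1/2]$.

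Symmetric beta distributions are tail-regular with a log-concave tail. Gaussian signals of any precision are of Gaussian type with a log-concave tail.\footnote{With $x=\log\frac q{1-q}$, the density $f$ of $F$ is proportional to $e^{-x^2/2s^2}(q(1-q))^{-3/2}$ for some $s>0$. Hence $f(q/2)/f(q)\to0$, $\log F(q)\sim-(\log q)^2/2s^2$, and $(\log f)''\sim-|x|/(sq)^2$. A density that is log-concave on $(0,q_0]$ has a CDF that is log-concave there \citep{BB}.}

\subsubsection*{Word of Mouth}
The lags $D_1,D_2,\dots$ are i.i.d.\ on $\{1,\dots,K\}$ and independent of the state and the signals. Write $w_j=\PP[D_t=j]$, with $w_K>0$, and let
\[
\kappa=\EE[D_t].
\]
Agent $t$ sees $D_t$ and the action $a_{t-D_t}$, or no action if $t\le D_t$. The leading case is $K=\kappa=1$.

\subsection{Planner's Intervention}
The planner sees neither the state nor the signals. His record at date $t$ contains all past actions, messages and offers, the lags up to $D_t$, and his own randomization. Let $\pi_t$ be his belief that $\theta=h$.

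He commits to a commonly known rule that maps his record into a private message to agent $t$ and an offer $\tau_t\in(-1,1)$. The amount $|\tau_t|$ is paid for action $h$ if $\tau_t>0$ and for action $\ell$ if $\tau_t<0$. Unlike \citet{BHJ}, we allow the offer to be random. The \emph{budget} of the intervention is $\sum_t\EE|\tau_t|$.

The \emph{social belief} $\nu_t$ is the probability of $h$ given the lag, the observed action, the message and the offer. Agent $t$ chooses $h$ when $q_t$ is at least
\begin{equation}\label{eq:cutoff}
\chi_t=\frac{(1-\nu_t)(1-\tau_t)}{\nu_t(1+\tau_t)+(1-\nu_t)(1-\tau_t)} .
\end{equation}
Under \emph{full disclosure} the planner reveals his record, so $\nu_t=\pi_t$. Under \emph{silence} he sends no message.

\subsection{The Loss}
Let $m_t=\PP[a_t\ne\theta]$. The \emph{loss} is $\sum_{t\ge1}\delta^{t-1}m_t$, where $\delta=1-1/T$ and $T\ge2$. We write $V(T,B)$ for its infimum over all interventions with budget at most $B$.

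Asymptotic statements refer to $T\to\infty$. Constants may depend on $F$, the lag distribution and $B$, but not on $T$ or the intervention.

\section{Benchmarks}\label{sec:bench}

We first record what happens when the planner can hide nothing and when he can hide everything.

\begin{proposition}\label{prop:bench}
Suppose $F$ is thin and $0\le B<\infty$.
\begin{enumerate}
\item[(i)] Under full disclosure, the least loss attainable with budget $B$ is $\Theta(T^{1-1/\alpha})$ if $F$ is tail-regular and $T^{1-o(1)}$ if $F$ is of Gaussian type. The same holds for the loss under silence without transfers.
\item[(ii)] Without word of mouth, the least loss attainable with budget $B$ is $\Theta(\log T)$.
\end{enumerate}
\end{proposition}

For bounded signals, full disclosure without transfers has loss $\Theta(T)$, since an incorrect herd forms with positive probability \citep{SS}.

Part (i) confirms the conjecture of \citet{BHJ} for transfers alone. Part (ii) shows that it fails for disclosure when $\alpha>1$. The policy behind (ii), however, keeps of order $\log T$ agents completely uninformed about the past. Word of mouth rules this out.

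\section{Results}

Our main result gives the value of disclosure under word of mouth.

\begin{theorem}\label{thm:root}
Suppose $F$ is thin and has a log-concave tail.
\begin{enumerate}
\item[(i)] If $F$ is tail-regular with exponent $\alpha$, then
\[
V(T,0)=\Theta\Big(T^{\frac{\alpha-1}{\alpha-1+\kappa(\alpha+1)}}\Big).
\]
\item[(ii)] If $F$ is of Gaussian type, then $V(T,0)=T^{\frac1{1+\kappa}+o(1)}$.
\end{enumerate}
Both rates are attained by a policy that is silent until a random date and then publicly announces the state that the planner finds more likely.
\end{theorem}

For $\kappa=1$ the exponents are $(1-1/\alpha)/2$ and $1/2$, half of those in Proposition~\ref{prop:bench}(i). They decrease to zero as word of mouth slows down. The lower bounds cover all private and randomized messages. They also hold if agents see further actions or earlier messages, because the planner could have disclosed these himself.

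\subsection*{Bounded versus Unbounded Signals}
The polynomial lower bound disappears when signals are bounded.

\begin{theorem}\label{thm:bounded}
If signals are bounded, then $V(T,0)=T^{o(1)}$. If moreover $F(\uq+\eta)=\Theta(\eta^k)$ as $\eta\downarrow0$ for some $k>0$, then
\[
V(T,0)=\Theta\big((\log T)^{k+1}\big).
\]
\end{theorem}

A sufficiently patient planner therefore prefers any bounded signal, however weak, to any Gaussian signal, however precise. For example, reversing each Gaussian signal with a small fixed probability makes private beliefs bounded. In the leading case this garbling lowers the optimal loss from $T^{1/2+o(1)}$ to $T^{o(1)}$. In fact no distribution, regular or not, has a larger exponent than the Gaussian.

\begin{proposition}\label{prop:worst}
If each agent sees her immediate predecessor, then $V(T,0)\le T^{1/2+o(1)}$ for every $F$.
\end{proposition}

\subsection*{Disclosure versus Transfers}
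The policy in Theorem~\ref{thm:root} is tailored to $T$. This is unavoidable: without transfers, any fixed policy falls back to the order of full disclosure infinitely often.

\begin{theorem}\label{thm:limit}
Suppose $F$ is tail-regular with $\alpha>1$. There is $c>0$ such that every intervention without transfers satisfies
\[
\limsup_{n\to\infty}\ n^{-(1-1/\alpha)}\sum_{t\le n}m_t\ \ge\ c .
\]
\end{theorem}

An arbitrarily small budget removes both this limit and the one in Theorem~\ref{thm:root}.

\begin{theorem}\label{thm:budget}
Let $0<B<\infty$. If $F$ is tail-regular with $\alpha>1$, then
\[
V(T,B)=\Theta\big((\log T)^\alpha\big),
\]
and there is a single intervention with budget at most $B$ under which $\sum_{t\le n}m_t\le(\log n)^{\alpha+o(1)}$. If $F$ is of Gaussian type, then $V(T,B)=T^{o(1)}$.
\end{theorem}

The planner occasionally offers an agent a subsidy that makes her follow her signal, and he tells no one else. Every agent must then allow for the possibility that the action she sees was subsidized. This keeps her responsive to her own signal at no further cost.

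\section{Analysis}

This section derives the rate at which mistakes can be converted into information and sketches the proof of Theorem~\ref{thm:root}. Complete proofs are in the Appendix.

\subsection{The Stock of Mistakes}
Call $y_t=\min\{\nu_t,1-\nu_t\}$ the \emph{doubt} of agent $t$. Without a transfer, an agent with doubt $y$ errs with probability
\[
r(y)=(1-y)F_h(y)+y(1-F_\ell(y))=y-\Psi(y),\qquad\text{where }\Psi(y)=2\int_0^yF(q)\,dq .
\]
Thus $\Psi(y)$ is the net probability that her signal corrects a mistake. On $[0,1/2]$, $\Psi$ is convex and $r$ is concave and nondecreasing. Let $\rho=r(1/2)\in(0,1/2)$.

Set $m_t=1/2$ for $t\le0$. The weights $v_j=\PP[D_t>j]/\kappa$, $0\le j<K$, sum to one. Define the \emph{stock} of mistakes and its \emph{depletion} by
\[
Q_t=\sum_{j=0}^{K-1}v_jm_{t-j},\qquad \Delta_t=\kappa(Q_{t-1}-Q_t).
\]
In the leading case $Q_t=m_t$.

\begin{lemma}\label{lem:stock}
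Under any intervention, $m_t\ge2\rho\,\EE[y_t]$ and $\Delta_t\ge\EE[\Psi(y_t)]-\EE|\tau_t|$. Hence $\sum_t\EE[\Psi(y_t)]\le\kappa/2+B$ if the budget is at most $B$. Without transfers, $\Delta_t\ge\EE[\Psi(y_t)]\ge\Psi(m_t)$.
\end{lemma}

\subsection{The Planner's Information}
Let $X_t$ be the planner's log-odds in favor of the true state at date $t$, and let $J_t=\EE[X_t]$. Agents can be accurate only if $J_t$ is large.

\begin{lemma}\label{lem:info}
Under any intervention, $m_t\ge\frac\rho2\,e^{-J_t}$.
\end{lemma}

\subsection{The Rate of Conversion}
An agent with small doubt $y$ adds about $2F(y)=\Psi'(y)$ to $J_t$, and she causes depletion at least $\Psi(y)$. She therefore yields at most about $\Psi'(y)/\Psi(y)$ units of information per unit of depletion. For a log-concave tail, define
\[
p(y)=\frac{2F(\min\{y,q_0\})}{\Psi(y)} .
\]
Log-concavity implies that the planner cannot improve on this yield by making the doubt random. Integrating it as the stock runs down gives the key estimate.

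\begin{lemma}\label{lem:key}
Suppose $F$ is thin and has a log-concave tail. There is $C$ such that, for every intervention without transfers, every $n$ and every $z\in(0,q_0]$,
\[
J_{n+1}\le\kappa\log\frac1{\Psi(z)}+\kappa zp(z)+C\,\frac{F(z)}z\sum_{t\le n}m_t+C .
\]
\end{lemma}

The coefficient $\kappa$ in the first term has to be exact, because it determines the exponent in Theorem~\ref{thm:root}.

\subsection{Proof Sketch of Theorem~\ref{thm:root}}
Consider a power tail. Running the stock down to $y$ in silence takes about $y^{-\alpha}$ periods and causes about $y^{1-\alpha}$ mistakes. By Lemmas~\ref{lem:info} and~\ref{lem:key}, no policy that has caused so few mistakes can bring the mistake probability below order $\Psi(y)^\kappa\approx y^{\kappa(\alpha+1)}$. The loss is therefore at least of order
\[
\min_y\big\{y^{1-\alpha}+Ty^{\kappa(\alpha+1)}\big\},
\]
which is the rate in the theorem.

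For the converse, the planner is silent until the stock reaches $y$. On most histories his own probability of error is then of order $\Psi(y)^\kappa$, but the other histories are too uncertain to be ignored. He therefore makes his announcement only when he is confident and the recent actions agree with him. Almost all current mistakes stay among the remaining histories, so continued silence raises the agents' doubt. This renewed doubt produces enough information for him to repeat the step. The probability of continuing falls geometrically, so the repetitions cost only a constant factor.

\section{Conclusions}

When agents see one recent action, disclosure can reduce the loss by a polynomial factor. For thin, log-concave tails a polynomial loss remains, and we have identified its exponent. The barrier arises because rational agents exhaust the doubt that makes their successors informative. It is absent when bounded signals preserve that doubt and when a small budget renews it.

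Several questions remain. We have assumed symmetric signals, and the exact exponent uses log-concavity. We have also assumed that every agent sees a recent action; if a fixed fraction saw nothing, the planner would have a free sample. It would be interesting to treat lags with heavy tails, which lie between these cases. Finally, our lower bounds apply when agents see several recent actions, but we do not know the exact exponent there.

\appendix
\section*{Appendix: Omitted Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The positive constants $c$ and $C$ may change from line to line. We write $x\vee z=\max\{x,z\}$ and extend $F$ by $F(q)=1$ for $q>1$. Let $z_0=1/2$ and $z_{k+1}=r(z_k)$. Then $z_k>\uq$ and $z_k\downarrow\uq$. If $F$ is tail-regular, then $z_{k+1}^{-\alpha}-z_k^{-\alpha}=\Theta(1)$, so $z_k=\Theta(k^{-1/\alpha})$.

\subsection*{Bounds for Arbitrary Interventions}

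\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stock}}]
Given her social information, agent $t$ errs with probability at least $r(y_t)$. She errs with probability at most $r(y_t)+|\tau_t|$, since otherwise she would earn more by ignoring the offer. Concavity gives $r(y)\ge2\rho y$. Hence
\[
2\rho\,\EE[y_t]\le m_t\le\EE[y_t]-\EE[\Psi(y_t)]+\EE|\tau_t| .
\]
Now $\EE[y_t]$ is the least mistake probability of a rule that uses only social information. Copying the observed action, or tossing a coin if there is none, is such a rule. So $\EE[y_t]\le\sum_jw_jm_{t-j}$. The definition of $Q_t$ gives $\Delta_t=\sum_jw_jm_{t-j}-m_t$, and the bound on $\Delta_t$ follows. Summing it and using $Q_0=1/2$ gives the bound on the series. Without transfers, $m_t\le\EE[y_t]$, so $\EE[\Psi(y_t)]\ge\Psi(m_t)$ by Jensen's inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:info}}]
This is the argument of \citet{BH}. Conditioning on the planner's record gives $\EE[e^{-X_t/2}]=2\,\EE\sqrt{\pi_t(1-\pi_t)}$. Since $\nu_t$ is a conditional expectation of $\pi_t$, Jensen's inequality yields
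\[
\EE[y_t]\ge\EE[\pi_t(1-\pi_t)]\ge\tfrac14\big(\EE[e^{-X_t/2}]\big)^2\ge\tfrac14e^{-J_t}.
\]
Now apply Lemma~\ref{lem:stock}.
\end{proof}

The next lemma collects the properties of thin tails that we use.

\begin{lemma}\label{lem:tails}
Suppose $F$ is thin, and let $\Lambda=\log(1/F)$.
\begin{enumerate}
\item[(a)] There is $\gamma>1$ such that $F(x)\le C(x/x')^\gamma F(x')$ and $\Psi(x)\le C(x/x')^{\gamma+1}\Psi(x')$ for $0<x\le x'\le1/2$. In particular, $F(x)\le Cx$.
\item[(b)] $F_\ell(x)/F_h(x)\le C/x$ for $x\in(0,1]$.
\item[(c)] If $F$ is of Gaussian type, then $\log(1/x)=o(\Lambda(x))$, $\Lambda(x)=x^{-o(1)}$ and $\log(1/\Psi(x))\sim\Lambda(x)$ as $x\to0$.
\item[(d)] Suppose the tail is log-concave. Then $p\Psi=\varphi\circ\Psi$ for a concave nondecreasing $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$, and $p$ is nonincreasing. Moreover, $xp(x)$ is bounded if $F$ is tail-regular and is $o(\Lambda(x))$ if $F$ is of Gaussian type. In both cases $p(x)\le Cx^{-5/4}$.
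\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof}]
(a) For tail-regular $F$ take $\gamma=\alpha$. For Gaussian type, $F(x/2)\le F(x)/4$ near zero, so $\gamma=2$ works. The bound on $\Psi$ follows from $\Psi(x)=2x\int_0^1F(sx)\,ds$.

(b) By (a), there is a constant $R$ with $F(x/R)\le F(x)/2$ for $x\le1/2$. Then $F_h(x)=2\int_0^xq\,dF\ge xF(x)/R$, while $F_\ell\le2F$. For $x>1/2$, use $F_h(x)\ge F_h(1/2)=\rho$.

(c) The first two claims follow by iterating $\Lambda(x/2)-\Lambda(x)\to\infty$ and $\Lambda(x/2)/\Lambda(x)\to1$. The third follows from $xF(x/2)\le\Psi(x)\le2xF(x)$.

(d) Define $\varphi(\Psi(x))=2F(x)$ for $x\le q_0$, and let $\varphi$ be constant beyond $\Psi(q_0)$. For $x<q_0$, its right derivative at $\Psi(x)$ is the right derivative of $\log F$ at $x$. This is nonnegative and nonincreasing, so $\varphi$ is concave. Hence $p=\varphi(\Psi)/\Psi$ is nonincreasing. The tail-regular bound is immediate. For Gaussian type and $x\le q_0$, part (c) gives
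\[
xp(x)\le2\int_{x/2}^xp=2\log\frac{\Psi(x)}{\Psi(x/2)}=o(\Lambda(x)).
\]
The last claim follows because $\Lambda(x)=x^{-o(1)}$.
\end{proof}

Let $i_t$ be the expectation of $X_{t+1}-X_t$ given agent $t$'s social information, so that $J_{n+1}=\sum_{t\le n}\EE[i_t]$.

\begin{lemma}\label{lem:incr}
We have $i_t\ge0$, and the following bounds hold.
\begin{enumerate}
\item[(a)] If $F$ is thin, then $i_t\le CF(3y_t)+C|\tau_t|$.
\item[(b)] If $F$ is thin and $\tau_t=0$, then $i_t\le2F(y_t)+C\sqrt{y_t}\,F(y_t)$.
\item[(c)] If signals are bounded and $\tau_t=0$, then $i_t\le CF(y_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof}]
By symmetry assume $\nu_t=1-y\ge1/2$. Let $\kl$ be the Kullback--Leibler divergence between Bernoulli distributions, and evaluate $F_h\le F_\ell$ at the cutoff $\chi_t$. Dropping the nonpositive term of each divergence gives
\begin{equation}\label{eq:incr}
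0\le i_t=(1-y)\kl(F_h,F_\ell)+y\kl(F_\ell,F_h)\le-\log(1-F_\ell)+yF_\ell\log\frac{F_\ell}{F_h},
\end{equation}
with $i_t=0$ if $F(\chi_t)=0$.

If $\tau_t=0$, then $\chi_t=y$ and $F_\ell(y)\le\min\{2F(y),1-\rho\}$. The first term on the right is then at most $2F(y)+CF(y)^2$. Part (b) follows from Lemma~\ref{lem:tails}(a,b), and part (c) from $F_\ell/F_h\le1/\uq$.

For (a), equation \eqref{eq:cutoff} shows that
\begin{equation}\label{eq:chi}
y/3\le\chi_t\le\min\{3y,3/4\}\qquad\text{if }|\tau_t|\le1/2 .
\end{equation}
In that case \eqref{eq:incr} and Lemma~\ref{lem:tails}(b) give $i_t\le CF(3y)$. In any case, $i_t$ is at most the divergence between the two conditional laws of the private signal, which is finite because $F(q)\le Cq$. This covers $|\tau_t|>1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:key}}]
By Lemmas~\ref{lem:tails}(d) and~\ref{lem:incr}(b),
\begin{equation}\label{eq:env}
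i_t\le\varphi(\Psi(y_t))+C_1y_t^{-3/4}\Psi(y_t)\qquad\text{and}\qquad i_t\le CF(y_t).
\end{equation}
Fix $t\ge K$. Let $x=Q_{t-K}$, $\bar\Delta=\sum_jv_j\Delta_{t-j}$ and $\bar\imath=\sum_jv_j\EE[i_{t-j}]$, with sums over $0\le j<K$. We bound $\bar\imath$ in two ways.

By Lemma~\ref{lem:stock}, the stock is nonincreasing and $\bar\Delta\ge\sum_jv_j\Psi(m_{t-j})\ge\Psi(Q_t)$. Since $v_j\ge w_K/\kappa$, we also have $x-Q_t\le\bar\Delta/w_K$. Hence
\[
\Psi(x)\le\Psi(Q_t)+2F(x)(x-Q_t)\le\sigma\bar\Delta,\qquad\text{where }\sigma=1+2F(x)/w_K .
\]
As $\varphi$ is concave and nondecreasing, and $\varphi(s)/s$ is nonincreasing,
\[
\sum_jv_j\EE[\varphi(\Psi(y_{t-j}))]\le\varphi(\bar\Delta)\le\varphi(\sigma\bar\Delta)\le p(x)\sigma\bar\Delta .
\]
The function $y^{-3/4}\Psi(y)$ is increasing, so $y^{-3/4}\Psi(y)\le x^{-3/4}(\Psi(y)+\Psi(x))$ for all $y$. Also $p(x)F(x)\le Cx^{-3/4}$. Therefore
\begin{equation}\label{eq:first}
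\bar\imath\le P(x)\bar\Delta,\qquad\text{where }P(y)=p(y)+C_2y^{-3/4}
\end{equation}
for a constant $C_2\ge C_1$. The function $P$ is nonincreasing.

For the second bound, \eqref{eq:env} gives $i_s\le P(z)\Psi(y_s)$ if $y_s\ge z$. If $y_s<z$, it gives $i_s\le Cy_sF(z)/z$ by Lemma~\ref{lem:tails}(a). Thus
\begin{equation}\label{eq:second}
\bar\imath\le P(z)\bar\Delta+C\frac{F(z)}z\sum_jv_jm_{t-j}.
\end{equation}

Use \eqref{eq:first} if $x\ge z$ and \eqref{eq:second} otherwise. Since $Q_{t-j-1}\le x$ for $j<K$, we obtain
\[
\sum_jv_j\EE[i_{t-j}]\le\sum_jv_j\Big(P(Q_{t-j-1}\vee z)\Delta_{t-j}+C\frac{F(z)}zm_{t-j}\Big).
\]
Sum over $K\le t\le n$. Every date receives total weight at most one, and all but at most $2K$ dates receive weight one. The increments $i_s$ are bounded, and $P(Q_{s-1}\vee z)\Delta_s\le\kappa\int_{Q_s}^{Q_{s-1}}P(y\vee z)\,dy$. Hence
\[
J_{n+1}\le\kappa\int_0^{1/2}P(y\vee z)\,dy+C\frac{F(z)}z\sum_{t\le n}m_t+C .
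\]
Since $p\le\Psi'/\Psi$, the integral is at most $zp(z)+\log(1/\Psi(z))+C$.
\end{proof}

The lower bounds on the loss use the following observation. Given an intervention, let $N=\lceil T\rceil$ and $S=\sum_{t\le N}m_t$. Then $S\ge m_1\ge\rho$. The loss is at least $S/4$, because $\delta^T\ge1/4$. By Lemma~\ref{lem:info} and the monotonicity of $J_t$,
\begin{equation}\label{eq:S}
S\ge\tfrac\rho2\,Te^{-J_{N+1}} .
\end{equation}

\subsection*{Silence and Announcements}

All policies constructed below treat $h$ and $\ell$ symmetrically. Let $O$ be an event that is determined by the planner's record at the end of some period and is invariant under exchanging $h$ and $\ell$. Write
\[
m^O_t=\PP[a_t\ne\theta\mid O],\qquad H^O_t=\EE\big[\sqrt{\pi_t(1-\pi_t)}\mid O\big].
\]
We call the $K$ latest values of $m^O$ the \emph{window}, and $H^O_t$ the \emph{affinity}. The affinity bounds the conditional probability that the planner's best guess is wrong.

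Given the planner's record, an action with cutoff $y$ or $1-y$ multiplies the expectation of $\sqrt{\pi(1-\pi)}$ by
\[
A(y)=\sqrt{F_h(y)F_\ell(y)}+\sqrt{(1-F_h(y))(1-F_\ell(y))}\le1 .
\]
For $y\le1/2$ we have $F_h(y)\le2yF(y)$ and $F_\ell(y)\ge2(1-y)F(y)$, so
\begin{equation}\label{eq:A}
1-A(y)\ge\tfrac12\big(\sqrt{F_\ell(y)}-\sqrt{F_h(y)}\big)^2\ge F(y)\big(1-2\sqrt{y(1-y)}\big).
\end{equation}

A \emph{silent phase} on $O$ is a block of periods without transfers in which, on $O$, the message tells agents exactly that $O$ has occurred. Suppose the window lies in $(0,1/2]$. By symmetry, an agent with lag $j$ then has doubt $m^O_{t-j}$, so
\begin{equation}\label{eq:silent}
m^O_t=\sum_jw_j\,r(m^O_{t-j}),\qquad H^O_{t+1}=H^O_t\sum_jw_jA(m^O_{t-j}).
\end{equation}
Thus a lower bound $x$ on the window implies the lower bound $r(x)$ one period later. An upper bound $x$ is preserved, and implies the upper bound $r(x)$ after $K$ periods. Consequently, for $\uq<x<1/2$,
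\begin{equation}\label{eq:count}
\text{at most $2Kx/\Psi(x)$ periods begin with the window maximum in $(x,2x]$.}
\end{equation}
The mistake probability in each such period is at most $2x$. We also note that convexity of $\Psi$ gives
\begin{equation}\label{eq:Psi}
\Psi(r(y))\ge(1-2F(y))\Psi(y).
\end{equation}

\begin{lemma}\label{lem:silence}
Suppose $F$ is thin and has a log-concave tail. There are $c_1,c_2,C>0$ such that, for every small $y$, some length $n$ has the following property. If a silent phase of length $n$ starts with the window in $[x,1/2]$, where $x\ge2c_1y$, then:
\begin{enumerate}
\item[(a)] it ends with the window in $[c_1y,y]$;
\item[(b)] its conditional expected number of mistakes is at most $Cy^2/\Psi(y)$;
\item[(c)] it multiplies the affinity by at most $C\big(\Psi(y)/\Psi(c_2x)\big)^{\kappa/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof}]
By \eqref{eq:count} and Lemma~\ref{lem:tails}(a), at most $C2^{-k\gamma}y/\Psi(y)$ periods begin with the window maximum in $(2^ky,2^{k+1}y]$. Sum over $k\ge0$ and recall that $\gamma>1$. For a suitable $C_3$, the window is at most $y$ after $n=\lceil C_3y/\Psi(y)\rceil$ periods, and (b) holds. The window is then at least $2c_1y-n\Psi(2c_1y)$. By Lemma~\ref{lem:tails}(a), $n\Psi(2c_1y)\le Cc_1^{\gamma+1}y$, which is at most $c_1y$ if $c_1$ is small. This proves (a).

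For (c), drop the superscript $O$ and count time from the start of the phase. Fix $q_1\in(0,q_0]$ with $F(q_1)\le1/4$. After a constant number $t_0$ of periods, the window lies in $[c_2x,q_1]$, where $c_2=(2\rho)^{t_0}$. For small $y$ we have $n\ge t_0$.

The function $u=-\log\Psi$ is convex on $(0,q_0]$, since $u'=-p$ there. Let $U_t=\kappa\sum_jv_ju(m_{t-j})$. For $t>t_0$, Jensen's inequality and \eqref{eq:Psi} give
\begin{align*}
U_t-U_{t-1}&=u(m_t)-\sum_jw_ju(m_{t-j})\le\sum_jw_j\big[u(r(m_{t-j}))-u(m_{t-j})\big]\\
&\le\sum_jw_j\big[2F(m_{t-j})+4F(m_{t-j})^2\big].
\end{align*}
On the other hand, \eqref{eq:A} and \eqref{eq:silent} give
\[
2\log\frac{H_t}{H_{t+1}}\ge\sum_jw_j\,2F(m_{t-j})\big(1-2\sqrt{m_{t-j}}\big).
\]
After $kK$ periods the window is at most $z_k$. Summed over $t$, the difference between the last two right-hand sides is therefore at most
\[
C\sum_kF(z_k)\sqrt{z_k}\le C\sum_kz_k^{-3/4}(z_k-z_{k+1})\le C\int_0^{1/2}s^{-3/4}\,ds<\infty ,
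\]
where we used Lemma~\ref{lem:tails}(a,d). Hence
\[
2\log\frac{H_{t_0+1}}{H_{n+1}}\ge U_n-U_{t_0}-C\ge\kappa\big(u(y)-u(c_2x)\big)-C .
\]
The affinity does not rise in the first $t_0$ periods, so (c) follows.
\end{proof}

The next lemma assembles silent phases into a policy.

\begin{lemma}\label{lem:announce}
Let $R\ge2$ and $y,c_1,H,M>0$ satisfy $4KRy\le1$ and $16R^2H^2\le c_1y$. Call a silent phase \emph{successful} if it ends with the window in $[c_1y,y]$ and has at most $M$ conditional expected mistakes. Suppose that:
\begin{enumerate}
\item[(a)] some successful phase starting at date $1$ ends with affinity at most $H$;
\item[(b)] from any window in $[c_1Ry/2,Ry]$, some successful phase multiplies the affinity by at most $1/R$.
\end{enumerate}
Then a policy with one public announcement and no transfers has loss at most $2M+8R^2H^2T$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Begin with the phase in (a). Inductively, let $O$ be the event that no announcement has been made by the end of a phase. Suppose that, on $O$, the window lies in $[c_1y,y]$ and the affinity is at most $H$.

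Let $\pi$ be the planner's current belief, $\hat\theta$ his best guess, and $e=\min\{\pi,1-\pi\}$. Put $\xi=8R^2H^2\le c_1y/2$, and let
\[
G=O\cap\{e\le\xi\}\cap\{\text{the last $K$ actions all equal }\hat\theta\}.
\]
Since $e\le2\pi(1-\pi)$, Markov's inequality gives $\PP[e>\xi\mid O]\le\sqrt2H/\sqrt\xi=1/(2R)$. An action that differs from $\hat\theta$ is wrong with conditional probability at least $1/2$. So, given $O$, one of the last $K$ actions differs from $\hat\theta$ with probability at most $2Ky\le1/(2R)$. Hence $\PP[G\mid O]\ge1-1/R$.

On $G$ the planner announces $\hat\theta$ with a constant probability, chosen so that the event $O'$ of continued silence has $\PP[O'\mid O]=1/R$. This event is symmetric, and its affinity is at most $RH$. Each entry of the new window is
\[
m^{O'}=R\big(m^O-\PP[\text{announcement now},\ \hat\theta\ne\theta\mid O]\big)\in[R(c_1y-\xi),Ry].
\]
Thus (b) applies on $O'$ and restores the induction hypothesis.

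The $k$th repetition is reached with probability $R^{-k}$. The expected number of mistakes before the announcement is therefore at most $2M$. An announcement is wrong with conditional probability at most $\xi$, and every later agent can follow it. These agents contribute at most $\xi T$ to the loss.
\end{proof}

\subsection*{Proofs of the Results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:root}}]
\emph{Lower bound.} Fix an intervention without transfers. The ratio $F(z)/z$ is continuous and tends to zero with $z$. We can therefore choose $z\in(0,q_0]$ with
\[
\frac{F(z)}z=\frac{F(q_0)}{q_0}\cdot\frac\rho S .
\]
Lemma~\ref{lem:key} and \eqref{eq:S} give
\begin{equation}\label{eq:lower}
S\ge c\,T\,\Psi(z)^\kappa e^{-\kappa zp(z)} .
\end{equation}
If $F$ is tail-regular, then $z=\Theta(S^{-1/(\alpha-1)})$ and $zp(z)$ is bounded. So $S^{1+\kappa(\alpha+1)/(\alpha-1)}\ge cT$, as required.

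If $F$ is of Gaussian type, \eqref{eq:lower} forces $S\to\infty$ and $z\to0$ as $T\to\infty$, uniformly over interventions. By Lemma~\ref{lem:tails}(c,d), $\log(1/\Psi(z))\sim\Lambda(z)\sim\log S$ and $zp(z)=o(\log S)$. So $S^{1+\kappa+o(1)}\ge cT$.

\emph{Upper bound.} Apply Lemma~\ref{lem:silence} with $x=1/2$. Condition (a) of Lemma~\ref{lem:announce} then holds with $M=Cy^2/\Psi(y)$ and $H^2=C\Psi(y)^\kappa$.

Next apply it with $x=c_1Ry/2$, where $R\ge\max\{4,2/(c_1c_2)\}$ and $y$ is small given $R$. By Lemma~\ref{lem:tails}(a), the affinity is multiplied by at most $CR^{-\kappa(\gamma+1)/2}$, with $C$ independent of $R$. Since $\kappa(\gamma+1)/2>1$, condition (b) holds for a large constant $R$.

As $H^2=o(y)$, the remaining conditions hold for all small $y$. Therefore
\[
V(T,0)\le C\big(y^2/\Psi(y)+T\Psi(y)^\kappa\big).
\]
In case (i), take $y=T^{-1/(\alpha-1+\kappa(\alpha+1))}$. In case (ii), choose $y$ with $\Psi(y)=T^{-1/(1+\kappa)}$.
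\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bounded}}]
We first show that, for all $y>\uq$ sufficiently close to $\uq$,
\begin{equation}\label{eq:bounded}
V(T,0)\le C/\Psi(y)+T\exp\big(-cF(y)/\Psi(y)\big).
\end{equation}
Windows and affinities in this proof are unconditional.

The planner starts with silence. For $t>K$ the window lies in $[z_t,\rho]$, so by \eqref{eq:A} the affinity is multiplied by at most $1-cF(z_t)$ in period $t$. We have $\sum_tF(z_t)=\infty$, since otherwise \eqref{eq:Psi} would keep $\Psi(z_t)$ bounded away from zero. After a constant number of periods the affinity is thus at most $\uq/12$, and it cannot rise later. The planner stays silent until, in addition, the window lies in $[\uq,y]$. This takes at most $C/\Psi(y)$ periods in all.

In each of the next $n=\lfloor\uq/(2\Psi(y))\rfloor$ periods he proceeds as follows. Suppose $D_t=j$ and, inductively, $m=m_{t-j}\in[\uq/2,y]$. Call $a_{t-j}$ \emph{suspect} if the planner assigns probability above $1/2$ to its being wrong. His error probability is
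\[
e=\PP[\text{suspect and right}]+\PP[\text{not suspect and wrong}]\le\uq/12 .
\]
He sends a warning if the action is suspect, and with probability $\beta$ otherwise.

The probability that the action is wrong given a warning is continuous in $\beta$. It exceeds $1/2$ at $\beta=0$ and equals $m\le y$ at $\beta=1$. Choose $\beta$ so that it equals $y$. A warning has probability at most $m+e+\beta$, and a warning about a wrong action has probability at least $m-e$. Hence $m+e+\beta\ge2(m-e)$, so
\[
\beta\ge m-3e\ge\uq/4 .
\]

An agent who receives no warning has doubt at most $e/(1-m-e)\le\uq$, and she copies. By symmetry, a warned agent has doubt $y$. Given the lag, the mistake probability therefore lies in $[m-\Psi(y),m]$. This keeps the window in $[\uq/2,y]$ for all $n$ periods.

A warning has probability at least $\uq/4$ after every history. By \eqref{eq:A}, each of the $n$ periods thus multiplies the affinity by at most $1-cF(y)$. Afterwards the planner discloses fully, and each later agent errs with probability at most $e^{-cnF(y)}$. This proves \eqref{eq:bounded}.

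Fix $\eps>0$. The interval $\{y:T^{-2\eps}\le\Psi(y)\le T^{-\eps}\}$ shrinks to $\uq$, while the integral of $2F/\Psi$ over it equals $\eps\log T$. For large $T$ it therefore contains a point with $cF(y)/\Psi(y)\ge\log T$. Then $V(T,0)\le CT^{2\eps}+1$, which proves the first claim.

Now suppose $F(\uq+\eta)=\Theta(\eta^k)$, so that $\Psi(\uq+\eta)=\Theta(\eta^{k+1})$. Taking $y=\uq+c'/\log T$ in \eqref{eq:bounded}, with $c'$ small, gives the upper bound.

For the lower bound, let $\eta\in(0,1]$. Considering separately the cases $y\le\uq$, $\uq<y\le\uq+\eta$ and $y>\uq+\eta$ shows that
\[
F(y)\le C\big(\eta^ky+\Psi(y)/\eta\big)\qquad\text{for }y\le1/2 .
\]
By Lemmas~\ref{lem:stock} and~\ref{lem:incr}(c), $J_{N+1}\le C(\eta^kS+1/\eta)$. With $\eta=(\rho/S)^{1/(k+1)}$, inequality \eqref{eq:S} becomes $S\ge cT\exp(-CS^{1/(k+1)})$. Hence $S\ge c(\log T)^{k+1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:worst}}]
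By Theorem~\ref{thm:bounded} we may assume that signals are unbounded. Fix $\eps\in(0,1)$, on which constants may now depend. For large $T$, let $y$ be the least number in $[1/T,1/2]$ such that
\[
x^{2+\eps}/\Psi(x)\le\sqrt T\qquad\text{for all }x\in[y,1/2].
\]
Then $y\to0$ as $T\to\infty$. By \eqref{eq:count}, a silent phase has at most $M=C\sqrt T\,y^{-\eps}\le CT^{1/2+\eps}$ expected mistakes until the mistake probability is at most $y$. If $y=1/T$, permanent silence has loss at most $M+1$.

Otherwise the defining inequality is an equality at $y$. Then
\[
\Psi(y)\le y^2/\sqrt T\qquad\text{and}\qquad\Psi(x)\ge(x/y)^{2+\eps}\Psi(y)\quad\text{for }x\in[y,1/2].
\]
End each phase when the mistake probability first falls to $y$ or below. It is then at least $r(y)\ge y/2$, so we take $c_1=1/2$.

By \eqref{eq:A} and \eqref{eq:Psi}, for all $m$ below a constant,
\[
A(m)^2\le\big(\Psi(r(m))/\Psi(m)\big)^{1-\eps/4}.
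\]
Since $K=1$, these bounds telescope. The first phase ends with affinity at most $H$, where $H^2=C\Psi(y)^{1-\eps/4}=o(y)$. For $R>4$, a phase that starts in $[Ry/4,Ry]$ multiplies the affinity by at most $(R/4)^{-(2+\eps)(1-\eps/4)/2}$. As $(2+\eps)(1-\eps/4)>2$, this is at most $1/R$ for a large constant $R$. Lemma~\ref{lem:announce} now gives a loss of at most $CT^{1/2+\eps}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:limit}}]
By Lemma~\ref{lem:incr}(a), $i_t\le Cy_t^\alpha\le C(x^\alpha+\Psi(y_t)/x)$ for every $x>0$. Take $x=RQ_{t-1}$. Lemma~\ref{lem:stock} and the bound $\sum_{t\le n}\Delta_t/Q_{t-1}\le\kappa\log(1/Q_n)$ give
\[
J_{n+1}\le CR^\alpha\sum_{t=0}^{n-1}Q_t^\alpha+\frac CR\log\frac1{Q_n},
\]
with $C$ independent of $R$. By Lemma~\ref{lem:info}, $Q_n\ge m_n/\kappa\ge ce^{-J_{n+1}}$. Taking $R=2C$, we obtain a constant $C_4$ with
\begin{equation}\label{eq:limit}
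\log\frac1{Q_n}\le C_4\Big(1+\sum_{t=0}^{n-1}Q_t^\alpha\Big).
\end{equation}

Suppose $\sum_{t\le n}m_t\le\eps n^{1-1/\alpha}$ for all large $n$. The stock is nonincreasing, so $nQ_n\le\sum_{t=1}^nQ_t\le K+\sum_{t=1}^nm_t$. Hence $Q_n\le2\eps n^{-1/\alpha}$ for all large $n$. Dividing \eqref{eq:limit} by $\log n$ and letting $n\to\infty$ yields $1/\alpha\le C_4(2\eps)^\alpha$. This bounds $\eps$ away from zero.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:budget}}]
\emph{Lower bound.} Let $F$ be tail-regular and $z\in(0,1]$. Lemma~\ref{lem:incr}(a) gives
\[
i_t\le C\big(z^{\alpha-1}y_t+\Psi(y_t)/z+|\tau_t|\big).
\]
By Lemma~\ref{lem:stock}, $J_{N+1}\le C(z^{\alpha-1}S+1/z)$. With $z=(\rho/S)^{1/\alpha}$, inequality \eqref{eq:S} becomes $S\ge cT\exp(-CS^{1/\alpha})$. Hence $S\ge c(\log T)^\alpha$.

\emph{Trials.} Let $L\ge1$ and $0<y\le\min\{\rho/4,1/16\}$, and suppose the unconditional window is at most $y$. A \emph{trial} with parameters $(y,L)$ lasts $K+\lceil L/F(y)\rceil$ periods, during which the planner discloses nothing. If $D_t=j$, then with probability
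\[
\beta=\frac{y-r(m_{t-j})}{\rho-r(m_{t-j})}\le\frac{2y}\rho\le\frac12,
\]
independently of the history, he offers $\tau_t=1-2\nu_t$. The offer depends only on what the agent already sees, so it conveys no information. By \eqref{eq:cutoff} it moves her cutoff to $1/2$.

Her mistake probability is therefore $(1-\beta)r(m_{t-j})+\beta\rho=y$. After $K$ periods the whole window equals $y$, and from then on $\beta\le2\Psi(y)/\rho$. Since $\Psi(y)\le2yF(y)$, the trial uses a budget of at most $CLy$. It has at most $CLy/F(y)$ expected mistakes. By \eqref{eq:A}, each period after the first $K$ multiplies the affinity by at most $1-F(y)/4$. The trial thus ends with affinity at most $e^{-L/4}$.

\emph{Upper bound for given $T$.} Take $L=4\log T$ and $y=c/L$, with $c$ so small that a trial respects the budget. The planner is silent until the window is at most $y$, runs one trial, and then discloses fully. By \eqref{eq:count} and Lemma~\ref{lem:tails}(a), the loss is at most
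\[
Cy^2/\Psi(y)+CLy/F(y)+1 .
\]
This is $O((\log T)^\alpha)$ for tail-regular $F$. For Gaussian type it is $T^{o(1)}$, because $\Lambda(y)=o(\log T)$ by Lemma~\ref{lem:tails}(c).

\emph{A single intervention.} Let $F$ be tail-regular. For each $k\ge k_0$, start a trial at date $\lceil\exp(2^k)\rceil$ with $L_k=2^{k+3}$ and $y_k=k^{-2}2^{-k}$. Disclose fully at all other dates.

If $k_0$ is large, the total budget is at most $C\sum_{k\ge k_0}k^{-2}\le B$, and each trial ends more than $K$ periods before the next begins. Before the first trial $m_t\le z_t$, so that trial starts with the window below $y_{k_0}$. Between trials $k$ and $k+1$, we have $m_t\le\exp(-2^{k+1})\le y_{k+1}$. So the next trial is feasible, and the gap contributes $O(1)$ mistakes. Trial $k$ contributes $O(2^{k\alpha}k^{2(\alpha-1)})$. Summing over $2^k\le\log n$ gives
\[
\sum_{t\le n}m_t=O\big((\log n)^\alpha(\log\log n)^{2(\alpha-1)}\big).\qedhere
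\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:bench}}]
(i) Under full disclosure without transfers, $m_t\le r(m_{t-1})$, so $m_t\le z_t$. Under silence, $z_t\le m_t\le z_{\lfloor t/K\rfloor}$. For $n\ge2$, choose $x_n\le1/2$ with $F(x_n)=1/n$. Then $x_n=\Theta(n^{-1/\alpha})$ for tail-regular $F$, and $x_n=n^{-o(1)}$ for Gaussian type. It therefore suffices to show that $m_n\ge cx_n$ under full disclosure with budget $B$.

Let $\lambda_t=\log\frac{\pi_t}{1-\pi_t}$, so that $y_t=1/(1+e^{|\lambda_t|})$. Suppose $|\tau_t|\le1/2$ and, by symmetry, $\lambda_t\ge0$. By \eqref{eq:chi} and Lemma~\ref{lem:tails}(b), there is a constant $C_0$ with two properties. Action $h$ raises $\lambda_t$ by at most $C_0F(3y_t)\le C_0$, and action $\ell$ leads to $\lambda_{t+1}\in[-C_0,\lambda_t]$.

Define $\zeta\ge C_0$ by $3e^{C_0-\zeta}=x_n$, and let $Y_t=(|\lambda_t|-\zeta)\vee0$. If $|\tau_t|\le1/2$, then $Y_t$ can rise only when $|\lambda_t|\ge\zeta-C_0$, and it rises by at most $C_0F(x_n)=C_0/n$. For any offer, $e^{-(X_{t+1}-X_t)}$ has conditional mean one, so $|\lambda_{t+1}-\lambda_t|$ has conditional mean at most $i_t+2\le C$. The expected number of offers with $|\tau_t|>1/2$ is at most $2B$. Hence $\EE[Y_n]\le C$, and
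\[
m_n\ge2\rho\,\EE[y_n]\ge\rho\,e^{-\zeta-\EE[Y_n]}\ge cx_n .
\]

(ii) The bound $m_t\ge2\rho\,\EE[y_t]$, Lemma~\ref{lem:incr} and \eqref{eq:S} do not use word of mouth. As $F(q)\le Cq$, they give $J_{N+1}\le C(S+B)$ and hence $S\ge c\log T$. Conversely, tell the first $\lceil C\log T\rceil$ agents nothing and then disclose fully. Since $A(1/2)<1$, every later agent errs with probability at most $1/T$ if $C$ is large.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Acemoglu et al.(2011)]{ADLO} Acemoglu, D., M. Dahleh, I. Lobel, and A. Ozdaglar (2011). Bayesian learning in social networks. \emph{Review of Economic Studies} 78.

\bibitem[Arieli et al.(2025)]{ABMPT} Arieli, I., Y. Babichenko, S. M\"uller, F. Pourbabaee, and O. Tamuz (2025). The hazards and benefits of condescension in social learning. \emph{Theoretical Economics} 20.

\bibitem[Bagnoli and Bergstrom(2005)]{BB} Bagnoli, M., and T. Bergstrom (2005). Log-concave probability and its applications. \emph{Economic Theory} 26.

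\bibitem[Bahar et al.(2015)]{BST1} Bahar, G., R. Smorodinsky, and M. Tennenholtz (2015). Economic recommendation systems. arXiv:1507.07191.

\bibitem[Bahar et al.(2018)]{BST2} Bahar, G., R. Smorodinsky, and M. Tennenholtz (2018). Recommendation systems and self motivated users. arXiv:1807.01732.

\bibitem[Banerjee(1992)]{Ban} Banerjee, A. (1992). A simple model of herd behavior. \emph{Quarterly Journal of Economics} 107.

\bibitem[Banerjee and Fudenberg(2004)]{BF} Banerjee, A., and D. Fudenberg (2004). Word-of-mouth learning. \emph{Games and Economic Behavior} 46.

\bibitem[Bikhchandani et al.(1992)]{BHW} Bikhchandani, S., D. Hirshleifer, and I. Welch (1992). A theory of fads, fashion, custom, and cultural change as informational cascades. \emph{Journal of Political Economy} 100.

\bibitem[Brandl et al.(2026)Brandl, Huang, and Jain]{BHJ} Brandl, F., W. Huang, and A. Jain (2026). On the inefficiency of social learning. arXiv:2602.08812.

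\bibitem[Bretagnolle and Huber(1979)]{BH} Bretagnolle, J., and C. Huber (1979). Estimation des densit\'es: risque minimax. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 47.

\bibitem[Che and H\"orner(2018)]{CH} Che, Y.-K., and J. H\"orner (2018). Recommender systems as mechanisms for social learning. \emph{Quarterly Journal of Economics} 133.

\bibitem[Hann-Caruthers et al.(2018)]{HMT} Hann-Caruthers, W., V. Martynov, and O. Tamuz (2018). The speed of sequential asymptotic learning. \emph{Journal of Economic Theory} 173.

\bibitem[Koh and Li(2026)]{KL} Koh, A., and R. Li (2026). Balanced social learning. arXiv:2610.25814.

\bibitem[Kremer et al.(2014)]{KMP} Kremer, I., Y. Mansour, and M. Perry (2014). Implementing the ``wisdom of the crowd.'' \emph{Journal of Political Economy} 122.

\bibitem[Lobel et al.(2009)]{LADO} Lobel, I., D. Acemoglu, M. Dahleh, and A. Ozdaglar (2009). Rate of convergence of learning in social networks. \emph{Proceedings of the American Control Conference}.

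\bibitem[Peres et al.(2020)]{PRSS} Peres, Y., M. R\'acz, A. Sly, and I. Stuhl (2020). How fragile are information cascades? \emph{Annals of Applied Probability} 30.

\bibitem[Rosenberg and Vieille(2019)]{RV} Rosenberg, D., and N. Vieille (2019). On the efficiency of social learning. \emph{Econometrica} 87.

\bibitem[Sgroi(2002)]{Sgroi} Sgroi, D. (2002). Optimizing information in the herd: Guinea pigs, profits, and welfare. \emph{Games and Economic Behavior} 39.

\bibitem[Smith and S{\o}rensen(2000)]{SS} Smith, L., and P. S{\o}rensen (2000). Pathological outcomes of observational learning. \emph{Econometrica} 68.

\bibitem[Smith et al.(2021)]{SST} Smith, L., P. S{\o}rensen, and J. Tian (2021). Informational herding, optimal experimentation, and contrarianism. \emph{Review of Economic Studies} 88.

\bibitem[Sugano(2026)]{Sug} Sugano, T. (2026). Social learning on deterministic networks. arXiv:2612.21919.

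\end{thebibliography}

\end{document}
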